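# Tangent Cones, Regularity and Optimality without Normality in Isoperimetric Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the isoperimetric problem of Lagrange, with inequality and equality constraints, at an arc which may be abnormal to any degree. The integrands are analytic and the arc is $C^1$; smooth integrands and broken arcs are allowed under two further hypotheses. We consider the first nonvanishing variations of all linear combinations of the cost and the constraints. Outside an explicit cone of directions, which we prove to have infinite codimension, they determine the tangent cone and give a necessary and sufficient condition for a minimum in a given direction. Two consequences have no exceptional directions. One is a necessary and sufficient criterion for regularity. The other is a necessary condition of second and higher order on the whole critical cone of a regular solution, with a multiplier depending on the direction. Both are false in finite-dimensional programming. After a rewriting of the endpoint terms, the results extend to analytic processes of analytic control problems with fixed endpoints and unrestricted controls.

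**Keywords** Isoperimetric constraints · Abnormal arcs · Tangent cones · Regularity · Higher-order conditions

**Mathematics Subject Classification** 49K15 · 49K27

## 1 Introduction

This paper asks what should replace the linearized constraints of a variational problem when normality fails. The answer tells us which abnormal arcs are still regular, and which optimality conditions survive at those that are not.

We deal with the fixed endpoint problem of Lagrange under isoperimetric inequalities and equalities. Becerril and Rosenblueth [1] proved that, for this problem, normality is equivalent to properness and implies regularity. They used this to weaken the hypothesis in the second-order conditions of Hestenes [2], and later treated optimal control in the same way [3]. Their results need only $C^2$ data, but give no information on the tangent cone at an abnormal arc. For the relation between normality and deformability under differential constraints see [4], and for second-order conditions under regularity assumptions in finite dimensions see [5].

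Two kinds of theory dispense with normality. The conditions of Levitin, Milyutin and Osmolovskii [6] and of Arutyunov [7, 8] maximize the second variation over a set of multipliers, in which the multiplier of the cost may be zero. Closer to our work are the theories of 2-regularity and $p$-regularity of Avakov and Tret'yakov [9, 10]; see also [11] and, for inequalities, [12, 13]. They prove that a direction is tangent provided that an operator built from higher derivatives along it satisfies a surjectivity condition. Their multiplier rules contain additional terms depending on the direction. The surjectivity condition is itself a constraint qualification, and for a general mapping it may fail in every direction.

Our main point is that for integral constraints no such qualification has to be assumed. For every analytic problem and every $C^1$ arc, the directions in which surjectivity fails form a set of infinite codimension (Theorem 2.1). We combine this with Farkas' lemma, applied once at each order, and with the rescaled implicit function argument familiar from [9–11]. Outside that set, we obtain the tangent cone (Theorem 2.2) and an exact criterion for directional optimality in terms of ordinary multipliers (Theorem 2.3). We then characterize the regular arcs (Theorem 2.4) and derive necessary conditions without normality (Theorem 2.5).

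Related in spirit to Theorem 2.1 are the genericity of nonsingular controls [14, 15] and the theorem of del Pino and Shin [16] that singular germs of horizontal curves of an analytic bracket-generating distribution have infinite codimension. Those results measure the set of abnormal curves, whereas ours concerns the directions issuing from one fixed abnormal curve. For control problems we use the graded approximation of Bianchini and Stefani [17] (see also [18]), constructed so as to respect the isoperimetric structure.

Section 2 states the problem and the results, and Sect. 3 proves them. Section 4 treats optimal control. Section 5 gives an application and examples marking the limits of the theory.

## 2 The Problem and Main Results

Let $T=[t_0,t_1]$, let $\xi_0,\xi_1\in\mathbb R^n$, and let $L,L_1,\dots,L_q$ be $C^\infty$ functions on $T\times\mathbb R^n\times\mathbb R^n$. An *arc* is a piecewise $C^1$ map $x:T\to\mathbb R^n$, and we use the weak norm $\|x\|=\sup(|x|^2+|\dot x|^2)^{1/2}$. Write $X_e$ for the arcs joining $\xi_0$ to $\xi_1$, and $Y$ for those vanishing at $t_0$ and $t_1$. Given constants $c_\gamma$, put

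$$I(x)=\int_{t_0}^{t_1}L(t,x,\dot x)\,dt,\qquad I_\gamma(x)=c_\gamma+\int_{t_0}^{t_1}L_\gamma(t,x,\dot x)\,dt .$$

With $R=\{1,\dots,r\}$ and $Q=\{r+1,\dots,q\}$, problem (P) is to minimize $I$ on

$$S=\{x\in X_e: I_\alpha(x)\le0\ (\alpha\in R),\ I_\beta(x)=0\ (\beta\in Q)\}.$$

A *local solution* is a local minimizer in the weak norm.

Fix $x_0\in S$. All our questions are local, so we delete the inactive constraints and assume that $I_\gamma(x_0)=0$ for all $\gamma$. We also put $I_0=I-I(x_0)$.

The *tangent cone* $T_S$ consists of the limits in $Y$ of quotients $(x_j-x_0)/\epsilon_j$ with $x_j\in S$ and $\epsilon_j\downarrow0$. It is closed. We call $y$ a *curvilinear tangent*, and write $y\in C_S$, if it is the initial velocity of a $C^\infty$ curve in $S$ which starts at $x_0$ and lies in a finite-dimensional affine subspace. The set of *tangential constraints* is

$$\mathcal R_S=\{y\in Y: I'_\alpha(x_0;y)\le0\ (\alpha\in R),\ I'_\beta(x_0;y)=0\ (\beta\in Q)\}.$$

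We have $C_S\subset T_S\subset\mathcal R_S$, and $x_0$ is *regular* if $T_S=\mathcal R_S$.

### 2.1 Leading Variations and Singular Directions

For $\lambda=(\lambda_0,\dots,\lambda_q)\in\mathbb R^{q+1}$, $d\geq1$ and $y\in Y$, let

$$J_\lambda=\sum_{\gamma=0}^q\lambda_\gamma I_\gamma,\qquad J_\lambda^{[d]}(y)=\frac1{d!}\,\frac{d^d}{d\epsilon^d}J_\lambda(x_0+\epsilon y)\Big|_{\epsilon=0}.$$

The *order* of $\lambda$ is the least $d$ for which $J_\lambda^{[d]}$ is not identically zero on $Y$. For this $d$ we call $P_\lambda:=J_\lambda^{[d]}$ the *leading variation* of $J_\lambda$. It is a continuous homogeneous polynomial of degree $d$ on $Y$, and

$$J_\lambda(x_0+y)=P_\lambda(y)+O(\|y\|^{d+1}).\tag{1}$$

If there is no such $d$, we call $\lambda$ *null*, give it order $\infty$, and set $P_\lambda=0$.

Let $Y_0$ be the space of all $y\in Y$ vanishing at the corners of $x_0$. Our hypotheses are the following.

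**(H1)** If $\lambda$ is null, then $J_\lambda=0$ in a neighborhood of $x_0$ in $X_e$.

**(H2)** If $\lambda$ has finite order at least two, then $P_\lambda$ is not identically zero on $Y_0$.

*Both hold automatically if the integrands are real analytic and $x_0$ is $C^1$.* Indeed, $\epsilon\mapsto J_\lambda(x_0+\epsilon y)$ is then analytic, and $Y_0=Y$.

**Definition 2.1** Let $\mathcal P$ be the linear span of all the $P_\lambda$. A direction $y\in Y$ is *singular* if it is a critical point of some nonzero element of $\mathcal P$. The cone of singular directions is denoted by $\Sigma$.

We shall see that $\dim\mathcal P\le q+1$. Each element of $\mathcal P$ is the integral of a polynomial in $(y,\dot y)$ with coefficients depending on $t$. So $y$ is singular when it solves one of an explicit finite-dimensional family of Euler equations.

**Definition 2.2** A subset of $Y$ has *infinite codimension* if, for every $N$, there is an $N$-dimensional subspace of $Y$ each of whose translates meets it in finitely many points.

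**Theorem 2.1** *Under (H1) and (H2), $\Sigma$ has infinite codimension.*

### 2.2 The Tangent Cone and Directional Optimality

Consider the following sets of multipliers:

$$\Lambda=\{\lambda:\lambda_0\ge0,\ \lambda_\alpha\ge0\ (\alpha\in R)\},\qquad \Lambda^0=\{\mu\in\Lambda:\mu_0=0\},$$

$$M=\{\mu\in\Lambda^0:J_\mu^{[1]}=0\},\qquad \mathcal E=\{\lambda\in\Lambda:\lambda_0=1,\ J^{[1]}_\lambda=0\}.$$

In the language of [1], $x_0$ is *normal* relative to $S$ if $M=\{0\}$, and $\mathcal E$ is the set of multipliers with which $x_0$ forms an extremal. Our replacement for $\mathcal R_S$ is

$$K_S=\{y\in Y:P_\mu(y)\le0\ (\mu\in\Lambda^0)\}=\{y\in\mathcal R_S:P_\mu(y)\le0\ (\mu\in M)\}.$$

The two descriptions agree because the multipliers of order one give exactly the inequalities defining $\mathcal R_S$ and their consequences.

**Theorem 2.2** *Under (H1) and (H2),*

$$K_S\setminus\Sigma\ \subset\ C_S\ \subset\ T_S\ \subset\ K_S .$$

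*Thus $C_S$, $T_S$ and $K_S$ coincide outside a set of infinite codimension.*

In statements such as this one, which do not involve the cost, one may take $L=0$ when forming $\Sigma$ and checking the hypotheses.

We say that $x_0$ is a *minimum in the direction $y$* if, for some $\delta>0$, we have $I(x)\ge I(x_0)$ for every $x=x_0+\epsilon w\in S$ with $0<\epsilon<\delta$ and $\|w-y\|<\delta$. A local solution is a minimum in every direction.

**Theorem 2.3** *Assume (H1) and (H2), and let $y\in Y\setminus\Sigma$. Then $x_0$ is a minimum in the direction $y$ if and only if there is $\lambda\in\Lambda$ such that either*

*a. $P_\lambda(y)>0$, or*

*b. $\lambda$ is null and $\lambda_0>0$.*

In case (b) the cost is, near $x_0$, a linear combination of the constraints plus a constant. Apart from this case, the strict inequality (a) is both necessary and sufficient, whatever the order at which the question is decided.

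### 2.3 Regularity and Necessary Conditions

The cone $M$ is polyhedral. Let $\mu^1,\dots,\mu^s$ generate it as a convex cone.

**Theorem 2.4** *Under (H1) and (H2), the following are equivalent:*

*a. $x_0$ is regular.*

*b. $C_S$ is dense in $\mathcal R_S$.*

*c. $P_\mu\le0$ on $\mathcal R_S$ for every $\mu\in M$.*

*d. $P_{\mu^j}\le0$ on $\mathcal R_S$ for $j=1,\dots,s$.*

*When they hold, every $\mu\in M$ is null or has even order, and every $\mu\in M\cap(-M)$ is null.*

Normality is the case in which (c) is vacuous. Note that (d) tests finitely many leading variations, one at a time, and ignores all later terms.

Let $\mathcal C=\{y\in\mathcal R_S:I'(x_0;y)\le0\}$ be the *critical cone*. For $\lambda\in\mathcal E$, let $S_1$ be obtained from $S$, as in [1], by turning the inequalities with $\lambda_\alpha>0$ into equalities. For such $\lambda$, the relation $P_\lambda(y)\ge0$ implies the classical condition $J_\lambda''(x_0;y)\ge0$. When the second variation vanishes identically, it is a condition of higher order.

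**Theorem 2.5** *Assume (H1) and (H2), and let $x_0$ be a local solution of (P).*

*i. There is a finite set $\mathcal E_0\subset\mathcal E$ such that, for every $y$ in the closure of $(\mathcal C\cap K_S)\setminus\Sigma$, some $\lambda\in\mathcal E_0$ has $P_\lambda(y)\ge0$. If $x_0$ is regular, this closure is all of $\mathcal C$.*

*ii. For every $\lambda\in\mathcal E$, we have $P_\lambda\ge0$ on the closure of $K_{S_1}\setminus\Sigma$. If the constraints of $S_1$ satisfy 2.4(d), this closure is all of $\mathcal R_{S_1}$.*

Part (ii) extends [1, Theorem 2.4], for our data, to arcs which are not normal relative to $S_1$. In part (i) regularity is required only relative to $S$, and the multiplier of the cost is always one.

## 3 Singular Directions, Tangency and Optimality

The sets $V_d$ of multipliers of order at least $d$ form a decreasing sequence of subspaces of $V_1=\mathbb R^{q+1}$. Choose $D$ so that $V_{D+1}$ is the space of null multipliers. On $V_d$, the linear map $\lambda\mapsto J_\lambda^{[d]}$ has kernel $V_{d+1}$.

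For each $d\le D$ choose a basis of a complement of $V_{d+1}$ in $V_d$, and list all these vectors as $\lambda^1,\dots,\lambda^k$. We call this an *adapted basis*. Let $d_i$ be the order of $\lambda^i$ and $P_i$ its leading variation. Then $P_1,\dots,P_k$ is a basis of $\mathcal P$, and

$$y\in\Sigma\iff P_1'(y;\cdot),\dots,P_k'(y;\cdot)\ \text{are linearly dependent on }Y.\tag{2}$$

### 3.1 The Size of the Singular Cone

**Lemma 3.1** *Suppose that for every $N$ there are $y_1,\dots,y_N\in Y$ and homogeneous polynomials $\Delta_1,\dots,\Delta_N$ on $Y$, of a common degree $e$ and vanishing on $\Sigma$, such that*

$$\Delta_j(y_j)\ne0,\qquad \Delta_j(y+sy_i)=\Delta_j(y)\quad(i>j,\ y\in Y,\ s\in\mathbb R).$$

*Then $\Sigma$ has infinite codimension.*

*Proof* If $e=0$, then $\Sigma$ is empty. Let $e>0$. The $y_j$ are independent, since a relation $\sum s_iy_i=0$ with first nonzero coefficient $s_j$ would give $0=\Delta_j(0)=s_j^e\Delta_j(y_j)$.

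For fixed $y$, the polynomial $\Delta_j(y+\sum s_iy_i)$ depends only on $s_1,\dots,s_j$. As a polynomial in $s_j$ it has degree $e$, with the constant leading coefficient $\Delta_j(y_j)$. Solving for $s_1,s_2,\dots$ in turn, we find at most $e^N$ common zeros. □

*Proof of Theorem 2.1* The homogeneous components of an element of $\mathcal P$ are leading variations. By (H2), the elements of $\mathcal P$ which vanish on $Y_0$ are therefore linear. Choose the adapted basis so that they are spanned by $P_{l+1},\dots,P_k$. A nonzero linear functional has no critical point. Hence $\Sigma$ is empty if $l=0$, and otherwise

$$y\in\Sigma\ \Longrightarrow\ P_1'(y;\cdot),\dots,P_l'(y;\cdot)\ \text{are linearly dependent on }Y_0.\tag{3}$$

Put $\mathbf P=(P_1,\dots,P_l)$. Below, open intervals are taken inside $T$ and free of corners of $x_0$. Say that such an interval $A$ *detects* $c\in\mathbb R^l$ if $c\cdot\mathbf P'(y;w)\ne0$ for some $y,w\in Y$ with compact support in $A$. For an interior point $t$ which is not a corner, let $\Gamma_t$ be the set of those $c$ which some interval around $t$ fails to detect. This is a linear subspace.

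We claim that each $c\ne0$ lies outside $\Gamma_t$ for infinitely many $t$. Write $c\cdot\mathbf P(y)=\int p(t,y,\dot y)\,dt$, where $p(t,0,0)=0$. This functional is not identically zero on $Y_0$. Splitting at the corners, we find that it is nonzero at some $y$ which vanishes outside an interval $[a,b]$ where $x_0$ is $C^1$. By approximation and dominated convergence we may take $y$ to be $C^1$ on $[a,b]$. Replacing $y$ by a multiple, we may assume $c\cdot\mathbf P'(y;y)\neq0$. For $w\in Y$ vanishing outside $[a,b]$,

$$c\cdot\mathbf P'(y;w)=\int_a^b\theta(t)\dot w(t)\,dt,\qquad \theta(t)=p_{\dot y}(t,y,\dot y)-\int_a^tp_y(s,y,\dot y)\,ds .$$

The function $\theta$ is continuous on $[a,b]$ and is not constant. So there are infinitely many $t\in(a,b)$ in no neighborhood of which it is constant. If $A\subset(a,b)$ contains such a point, the lemma of du Bois-Reymond gives $w$ with compact support in $A$ and $\int\theta\dot w\ne0$. Multiply $y$ by a smooth cutoff supported in $A$ and equal to one near the support of $w$. This leaves $\mathbf P'(y;w)$ unchanged, so $A$ detects $c$. The claim follows.

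By the claim, outside any given finite set we can find a finite set $B$ with $\bigcap_{t\in B}\Gamma_t=\{0\}$: add one point at a time, each lowering the dimension of the intersection. Given $N$, choose pairwise disjoint sets $B_{ji}$ of this kind, for $1\le j\le N$ and $1\le i\le l$. Surround all their points by pairwise disjoint intervals.

Fix $j$. We choose $y_{ji},w_{ji}$ by induction on $i$ so that the vectors $\mathbf P'(y_{ji};w_{ji})\in\mathbb R^l$ are independent. Take $c\ne0$ orthogonal to the vectors already found, and take $t\in B_{ji}$ with $c\notin\Gamma_t$. The interval around $t$ detects $c$, and so it supplies $y_{ji}$ and $w_{ji}$. Now set

$$y_j=\sum_{i=1}^ly_{ji},\qquad \Delta_j(y)=\det\big[\mathbf P'(y;w_{j1}),\dots,\mathbf P'(y;w_{jl})\big].$$

The polynomial $\Delta_j$ is homogeneous of degree $\sum_{i\le l}(d_i-1)$, and it vanishes on $\Sigma$ by (3). Since the intervals are disjoint, $\Delta_j(y_j)\neq0$, and $\Delta_j$ is unchanged by adding multiples of $y_i$ for $i\ne j$. Lemma 3.1 applies. □

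### 3.2 Proof of the Remaining Theorems

The rest of this section uses only three facts: the functionals are $C^\infty$ near $x_0$, (H1) holds, and $\Sigma$ has infinite codimension. This will allow us to reuse the proofs in Sect. 4. Let

$$Z=\{y\in Y:I_\gamma'(x_0;y)=0\ (\gamma=0,\dots,q)\}.$$

**Lemma 3.2** *a. If $C\subset Y$ and $C+Z\subset C$, then $C\setminus\Sigma$ is dense in $C$.*

*b. If $\lambda$ has finite order at least two, then $P_\lambda$ is not identically zero on $Z$.*

*Proof* Take a subspace as in Definition 2.2 with $N=q+2$. It contains a nonzero $w\in Z$. If $y\in C$, then $y+sw\in C\setminus\Sigma$ for all but finitely many $s$. This proves (a).

For (b), note that $Z$ is the common kernel of the $P_i$ of degree one, while $P_\lambda$ is a nontrivial combination of $P_i$ of higher degree. Suppose $P_\lambda=0$ on $Z$, and let $y\in Z$. Then $P_\lambda'(y;\cdot)$ vanishes on $Z$, so it is a combination of the $P_i$ of degree one. By (2), $y\in\Sigma$. Thus $Z\subset\Sigma$, contrary to (a). □

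The next lemma lets us prescribe the values of all the integrals along a curve.

**Lemma 3.3** *Let $y\notin\Sigma$, and let $b^1,\dots,b^{D+1}\in\mathbb R^{q+1}$ satisfy*

$$\langle\lambda,b^d\rangle=J_\lambda^{[d]}(y)\qquad(\lambda\in V_d,\ d=1,\dots,D+1).\tag{4}$$

*Then there is a $C^\infty$ curve $w(\epsilon)$ in a finite-dimensional subspace of $Y$, with $w(0)=y$, such that for small $\epsilon$*

$$I_\gamma(x_0+\epsilon w(\epsilon))=\sum_{d=1}^{D+1}\epsilon^db^d_\gamma\qquad(\gamma=0,\dots,q).$$

*Proof* Put $b(\epsilon)=\sum\epsilon^db^d$. By (4), $b(\epsilon)$ is orthogonal to the null multipliers, and

$$\langle\lambda^i,b(\epsilon)\rangle=\epsilon^{d_i}P_i(y)+O(\epsilon^{d_i+1}).$$

By (2) there are $w_1,\dots,w_k\in Y$ with $\det[P_i'(y;w_j)]\ne0$. For $s\in\mathbb R^k$ write $y_s=y+\sum s_jw_j$, and let

$$F_i(\epsilon,s)=\epsilon^{-d_i}\big\{J_{\lambda^i}(x_0+\epsilon y_s)-\langle\lambda^i,b(\epsilon)\rangle\big\}.$$

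By Taylor's formula, $F_i$ extends smoothly to $\epsilon=0$, with $F_i(0,s)=P_i(y_s)-P_i(y)$. The implicit function theorem gives a smooth $s(\epsilon)$ with $s(0)=0$ and $F_i(\epsilon,s(\epsilon))=0$ for all $i$.

Set $w(\epsilon)=y_{s(\epsilon)}$. The identity $J_\lambda(x_0+\epsilon w(\epsilon))=\langle\lambda,b(\epsilon)\rangle$ holds for each $\lambda^i$ and, by (H1), for null $\lambda$. These vectors span $\mathbb R^{q+1}$. □

We use Farkas' lemma in the following form. Let $\ell$ be a linear functional on a subspace $V\subset\mathbb R^{q+1}$. If $\ell\le0$ on $V\cap\Lambda^0$, then $\ell=\langle\cdot,b\rangle$ on $V$ for some $b$ with

$$b_\alpha\le0\ (\alpha\in R),\qquad b_\beta=0\ (\beta\in Q).\tag{5}$$

If $\ell\le0$ on $V\cap\Lambda$, we can also require $b_0\le0$.

*Proof of Theorem 2.2* Let $x_0+\epsilon_jy_j\in S$, with $y_j\to y$ and $\epsilon_j\downarrow0$. Let $\mu\in\Lambda^0$ have finite order $d$. Since $J_\mu\le0$ on $S$, dividing (1) by $\epsilon_j^d$ gives $P_\mu(y)\le0$ in the limit. Hence $T_S\subset K_S$.

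Let $y\in K_S\setminus\Sigma$. For $\mu\in V_d\cap\Lambda^0$, the number $J_\mu^{[d]}(y)$ is either $P_\mu(y)$ or zero, so it is nonpositive. Farkas' lemma gives vectors $b^d$ satisfying (4) and (5). The arcs $x_0+\epsilon w(\epsilon)$ of Lemma 3.3 then belong to $S$ for small $\epsilon\ge0$. Thus $y\in C_S$. □

*Proof of Theorem 2.3* For $\lambda\in\Lambda$ and $x\in S$ we have $\lambda_0I_0(x)\ge J_\lambda(x)$. In case (a), (1) gives $J_\lambda(x_0+\epsilon w)>0$ for small $\epsilon>0$ and $w$ near $y$. So $I_0>0$ at every admissible arc of this form. In case (b), (H1) gives $I_0\ge0$ on $S$ near $x_0$. This proves sufficiency.

Conversely, suppose that no $\lambda\in\Lambda$ satisfies (a) or (b). Since (a) fails, Farkas' lemma gives $b^1,\dots,b^D$ satisfying (4), (5) and $b^d_0\le0$.

Since (b) fails, the functional $\lambda\mapsto\lambda_0$ is nonpositive on $V_{D+1}\cap\Lambda$. It is therefore represented on $V_{D+1}$ by some $b$ satisfying (5) and $b_0\le0$. Put $b^{D+1}=b-(1,0,\dots,0)$. This vector is orthogonal to $V_{D+1}$, so it satisfies (4). It also satisfies (5), and $b_0^{D+1}\le-1$.

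Lemma 3.3 now gives admissible arcs $x_0+\epsilon w(\epsilon)$ with $w(\epsilon)\to y$ and $I_0\le-\epsilon^{D+1}$. So $x_0$ is not a minimum in the direction $y$. □

*Proof of Theorem 2.4* Condition (c) says that $K_S=\mathcal R_S$. It follows from (a), since $T_S\subset K_S\subset\mathcal R_S$. If (c) holds, then $\mathcal R_S\setminus\Sigma\subset C_S$ by Theorem 2.2, and Lemma 3.2(a) gives (b). As $T_S$ is closed, (b) implies (a). Clearly (c) implies (d).

Assume (d), and let $\mu=\sum a_j\mu^j$, where we retain only the terms with $a_j>0$. If all these $\mu^j$ are null, then $P_\mu=0$. Otherwise let $d$ be the least of their orders. Then $\mu\in V_d$ and

$$J_\mu^{[d]}=\sum_{\mu^j\text{ of order }d}a_jP_{\mu^j}.$$

Each summand is nonpositive on $\mathcal R_S$ and, by Lemma 3.2(b), is negative somewhere on $Z\subset\mathcal R_S$. So the sum is not identically zero. It therefore equals $P_\mu$, and (c) follows.

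Finally assume (c). If $\mu\in M$ has odd order, or if $\pm\mu\in M$, then $P_\mu$ vanishes on the subspace $Z$. Lemma 3.2(b) rules out the first case, and shows that $\mu$ is null in the second. □

*Proof of Theorem 2.5* (i) If $\mathcal E$ contains a null multiplier, let $\mathcal E_0$ consist of it. Otherwise 2.3(b) is impossible. Choose finitely many generators of each cone $V_d\cap\Lambda$, $d\le D$, scaled so that $\lambda_0\in\{0,1\}$. Let $\mathcal E_0$ consist of those which belong to $\mathcal E$.

Let $y\in(\mathcal C\cap K_S)\setminus\Sigma$. By Theorem 2.3, for some $d$ the linear function $\lambda\mapsto J^{[d]}_\lambda(y)$ is positive somewhere on $V_d\cap\Lambda$. It is then positive at a generator $\lambda$, which has order $d$ and satisfies $P_\lambda(y)>0$. Since $y\in K_S$, we have $\lambda_0=1$. Since $y\in\mathcal C$, we have $J_\lambda^{[1]}(y)\le0$, so $d\ge2$. Thus $\lambda\in\mathcal E_0$.

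As $\mathcal E_0$ is finite, the weak inequality passes to the closure. If $x_0$ is regular, then $\mathcal C\subset K_S$, and the closure is $\mathcal C$ by Lemma 3.2(a).

(ii) Near $x_0$ we have $J_\lambda=I_0\ge0$ on $S_1$. By (1), $P_\lambda\ge0$ on $T_{S_1}$. Now apply Theorem 2.2, Theorem 2.4 and Lemma 3.2(a) to $S_1$, which is defined by the same integrals and so has the same $\Sigma$. □

## 4 Isoperimetric Problems in Optimal Control

Now let $x$ be determined by a piecewise continuous control $u:T\to\mathbb R^m$ through

$$\dot x=f(t,x,u),\qquad x(t_0)=\xi_0,$$

and let the integrands depend on $(t,x,u)$. The set $S$ consists of the controls satisfying $x(t_1)=\xi_1$ and the isoperimetric constraints. Fix $u_0\in S$, and let $Y$ be the space of piecewise continuous $v:T\to\mathbb R^m$ with the supremum norm. We count the endpoint condition as $n$ further equality constraints. For smooth data all the functionals are $C^\infty$ near $u_0$, and the definitions of Sect. 2 apply with $u_0$ in place of $x_0$.

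The problem may first need to be rewritten. For example, take $\dot x=u$, $\xi_0=\xi_1=0$, $u_0=0$ and $L_1=2xu+u^4$. The leading variations include $\int v$ and $(\int v)^2$, so every direction is singular. Subtracting $x(t_1)^2$ from $I_1$ removes the difficulty.

By a *rewriting* we mean replacing the endpoint condition by $\chi(x(t_1))=0$ and each $I_\gamma$, $0\le\gamma\le q$, by $I_\gamma+\varphi_\gamma(x(t_1))$. Here $\chi$ is a local analytic diffeomorphism, the $\varphi_\gamma$ are analytic, and all of them vanish at $\xi_1$. Near $u_0$ this changes neither $S$ nor the cost on $S$, and it does not change $\mathcal R_S$. The nonlinear endpoint terms contribute nothing to second variations on $\mathcal R_S$.

**Theorem 4.1** *Let $f,L,L_1,\dots,L_q$ be real analytic, and let $u_0\in S$ be real analytic on $T$. There is a rewriting for which (H1) holds and $\Sigma$ has infinite codimension. The conclusions of Theorems 2.2–2.5 hold for the rewritten problem.*

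No normality or controllability of the dynamics is assumed.

*Proof* By Sect. 3.2, only the first assertion needs proof.

*Step 1: removal of the reference motion.* Add the state $\eta\in\mathbb R^{q+1}$, with $\dot\eta=(L,L_1,\dots,L_q)$ and $\eta(t_0)=0$. Put $z=(x,\eta)\in\mathbb R^\nu$, and call the vectors $(0,\eta)$ *vertical*. Let $\Phi_t(\omega)$ be the solution for the control $u_0$ with initial value $(\xi_0,0)+\omega$. The map $\Phi_t$ commutes with vertical translations. For the control $u_0+v$, the substitution $z=\Phi_t(\omega)$ gives

$$\dot\omega=G(t,\omega,v)=\sum_{|\kappa|\ge1}v^\kappa G_\kappa(t,\omega),\qquad\omega(t_0)=0,\tag{6}$$

where $\kappa$ is a multi-index. The field $G$ is analytic near $T\times\{0\}\times\{0\}$ and is invariant under vertical translations.

*Step 2: coordinates.* Give each field $G_\kappa(t,\cdot)$, $t\in T$, the weight $|\kappa|$. The weight of an iterated Lie bracket of these fields is the sum of the weights of its factors, which may be taken at different times. Let $W_d$ be the span of the values at $0$ of the brackets of weight at most $d$. Let $\mathcal L_d$ be the span of those brackets and of the constant vertical fields with values in $W_d$. Constant vertical fields commute with all these fields, so

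$$[\mathcal L_d,\mathcal L_{d'}]\subset\mathcal L_{d+d'},\qquad \mathcal L_d(0)=W_d .$$

Choose a basis $e_1,\dots,e_\nu$ such that each $W_d$, and also the vertical subspace, is spanned by part of it. Let $d_i$ be the least $d$ with $e_i\in W_d$, or $\infty$ if there is none. If $e_i$ is vertical or $d_i=\infty$, let $h_i$ be the constant field $e_i$. Otherwise choose $h_i\in\mathcal L_{d_i}$ with $h_i(0)=e_i$. Define local analytic coordinates $\zeta$ by

$$\omega=\exp(\zeta_\nu h_\nu)\circ\dots\circ\exp(\zeta_1h_1)(0).$$

All these flows commute with vertical translations. Hence, at time $t_1$, the $n$ nonvertical coordinates form a local diffeomorphism $\chi(x(t_1))$. The vertical coordinates are an invertible linear transform of functionals $I_\gamma+\varphi_\gamma(x(t_1))$, with $\varphi_\gamma(\xi_1)=0$. This is our rewriting. Its functionals span the same space as $\zeta_1(t_1),\dots,\zeta_\nu(t_1)$.

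*Step 3: the leading variations.* For a multi-index $\rho$ put $\langle\rho\rangle=\sum_{\rho_i>0}\rho_id_i$. By the definition of $\zeta$, every analytic germ $\psi$ satisfies

$$\partial_\zeta^\rho\psi(0)=(h_1^{\rho_1}\cdots h_\nu^{\rho_\nu}\psi)(0).$$

We claim that if $H_l\in\mathcal L_{a_l}$ and $\sum a_l\le a<\infty$, then $\psi\mapsto(H_1\cdots H_j\psi)(0)$ is a combination of the functionals $\partial^\rho_\zeta\psi(0)$ with $\langle\rho\rangle\le a$.

Use induction on $j$. Exchanging adjacent factors produces a shorter product with the same bound on its weight, so we may permute the factors. The leftmost factor $H_1$ enters only through $H_1(0)$, so it may be replaced by a constant combination of the $h_i$ with $d_i\le a_1$. Move each original factor to the left in turn, replace it in this way, and finally reorder. This proves the claim.

Applying the claim to $\psi=\zeta_i$ gives

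$$\partial_\zeta^\rho\big(G_\kappa(t,\cdot)\zeta_i\big)(0)=0\qquad\text{whenever }\langle\rho\rangle+|\kappa|<d_i.\tag{7}$$

For $d_i=\infty$, (7) and analyticity show that $G$ is tangent to the subspace on which all coordinates of infinite weight vanish. These coordinates are therefore zero along every trajectory of (6) with small $v$. Restrict to that subspace, and number its coordinates $\zeta_1,\dots,\zeta_k$. If $k=0$ there is nothing left to prove.

By (7), the equation for $\dot\zeta_i$ contains only monomials $v^\kappa\zeta^\rho$ with $|\kappa|+\langle\rho\rangle\ge d_i$. Keeping those for which equality holds, we obtain the system

$$\dot\zeta=\hat G(t,\zeta,v)=\sum_{|\kappa|\ge1}v^\kappa\hat G_\kappa(t,\zeta),\qquad\zeta(t_0)=0.\tag{8}$$

It is polynomial in $(\zeta,v)$, and its $i$th equation involves only the $\zeta_j$ with $d_j<d_i$. So its solution $E^t(v)$ at time $t$ is given by iterated integrals, and $E_i^t$ is a homogeneous polynomial of degree $d_i$ in $v$.

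In the full system, replace $v$ by $\epsilon v$ and $\zeta_i$ by $\epsilon^{d_i}\zeta_i$. The resulting equation depends smoothly on $\epsilon$ and reduces to (8) at $\epsilon=0$. Hence, for the control $u_0+\epsilon v$,

$$\zeta_i(t_1)=\epsilon^{d_i}E_i^{t_1}(v)+O(\epsilon^{d_i+1}).\tag{9}$$

Give the field $\zeta^\rho\partial/\partial\zeta_i$ the degree $\langle\rho\rangle-d_i$. Then $G_\kappa$ has only terms of degree at least $-|\kappa|$, and $\hat G_\kappa$ is its part of degree $-|\kappa|$. Degrees add under brackets. So the value at $0$ of a bracket of weight $d$ of the $\hat G_\kappa$ is the component, along the $e_i$ with $d_i=d$, of the corresponding value for the $G_\kappa$. By the definition of $W_d$,

$$\text{the brackets of the fields }\hat G_\kappa(t,\cdot),\ t\in T,\ \text{span }\mathbb R^k\text{ at }0.\tag{10}$$

*Step 4: nonsingular directions on every interval.* Let $[a,b]\subset T$ with $a<b$. We show that there are $v,w_1,\dots,w_k\in Y$, supported in $[a,b]$, for which the vectors $(E^b)'(v;w_i)$ are independent.

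First take a measurable $v:[a,b]\to[0,1]^m$ which assumes every rational point of the cube on a set of positive measure in every subinterval. To construct it, enumerate the pairs formed by a rational subinterval and a rational point, and assign to them pairwise disjoint nowhere dense compact subsets of positive measure of those subintervals. This $v$ has the following property:

(∗) if $\psi$ is continuous on $[a,b]\times[0,1]^m$ and $\psi(t,v(t))=0$ almost everywhere, then $\psi\equiv0$.

Extend $v$ by zero and let $\zeta(t)$ solve (8), so that $\zeta(a)=0$. Suppose that the vectors $(E^b)'(v;w)$, with $w\in Y$ supported in $[a,b]$, do not span $\mathbb R^k$. Then the adjoint equation $\dot p=-p\,\hat G_\zeta$ has a nowhere vanishing solution with $p\,\hat G_v(t,\zeta(t),v(t))=0$ almost everywhere on $[a,b]$.

Let $\mathcal N$ be the space of analytic fields $h(t,\zeta)$ with $p(t)h(t,\zeta(t))=0$ on $[a,b]$. By (∗), it contains every $\hat G_\kappa$. For $h\in\mathcal N$, differentiation gives

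$$p(t)\Big(\partial_th+\sum_\kappa v(t)^\kappa[\hat G_\kappa,h]\Big)(t,\zeta(t))=0\quad\text{almost everywhere}.$$

By (∗) again, $\mathcal N$ is invariant under $\partial_t$ and under bracketing with each $\hat G_\kappa$. Taking commutators of these operations, we see that it is invariant under bracketing with each $\partial_t^j\hat G_\kappa$. Thus $p(a)$ annihilates the values at $0$ of all brackets of the fields $\partial_t^j\hat G_\kappa(a,\cdot)$.

The value at $0$ of a bracket of $\hat G_{\kappa_1}(s_1,\cdot),\dots,\hat G_{\kappa_j}(s_j,\cdot)$ is analytic in $(s_1,\dots,s_j)\in T^j$. We have just shown that $p(a)$ annihilates its Taylor series at $(a,\dots,a)$. Hence $p(a)$ annihilates all these values, contrary to (10).

So suitable $w_1,\dots,w_k$ exist for the measurable control $v$. Approximate $v$ on $[a,b]$, boundedly and almost everywhere, by continuous functions. The iterated integrals converge, so we may take $v\in Y$.

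*Step 5: conclusion.* If $w$ vanishes after time $b$, then $(E^{t_1})'(v;w)$ is the image of $(E^b)'(v;w)$ under an invertible matrix independent of $w$. By Step 4, $E^{t_1}$ is a submersion somewhere, so its components are linearly independent. In view of (9), the coordinates of finite weight form an adapted basis, with $P_i=E_i^{t_1}$. The null multipliers correspond to combinations of the coordinates of infinite weight. These vanish near $u_0$, which gives (H1).

Given $N$, take disjoint intervals $[a_j,b_j]$, ordered from left to right, and let $v_j,w_{j1},\dots,w_{jk}$ be supplied by Step 4. Put

$$\Delta_j(v)=\det\big[(E^{b_j})'(v;w_{j1}),\dots,(E^{b_j})'(v;w_{jk})\big].$$

This polynomial is homogeneous of degree $\sum(d_i-1)$, vanishes on $\Sigma$, and is nonzero at $v_j$. It depends only on the restriction of $v$ to $[t_0,b_j]$. Lemma 3.1 completes the proof. □

## 5 Examples and Applications

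In the first two examples $n=1$, $T=[0,\pi]$, $\xi_0=\xi_1=0$ and $x_0=0$.

**Example 5.1** For $a\in\mathbb R$ put $\Omega(x)=\int_0^\pi(\dot x^2-ax^2)\,dt$. Consider the problem of minimizing $I(x)=\Omega(x)+\int_0^\pi x^3dt$ subject to

$$\int_0^\pi x\,dt\le0,\qquad-\int_0^\pi x\,dt-\Omega(x)\le0 .$$

Here

$$J_\lambda(x)=(\lambda_1-\lambda_2)\int x\,dt+(\lambda_0-\lambda_2)\,\Omega(x)+\lambda_0\int x^3dt,$$

and $\mathcal R_S=\{y\in Y:\int y=0\}$. The cone $M$ is generated by $(0,1,1)$, with leading variation $-\Omega$, so $x_0$ is never normal. Wirtinger's inequality gives $\int\dot y^2\ge4\int y^2$ on $\mathcal R_S$, with equality at $\sin2t$. By Theorem 2.4, *$x_0$ is regular if and only if $a\le4$.*

Now let $a>4$. The multiplier $(1,1,1)$ belongs to $\mathcal E$ and has zero second variation. So every condition asking for some multiplier with nonnegative second variation is satisfied.

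No direction with a corner is singular. Indeed, let $y$ be a critical point of a nontrivial combination $c_1\int y+c_2\Omega(y)+c_3\int y^3$. Euler's equation makes $\dot y$ continuous if $c_2\ne0$, and gives $y=0$ if $c_2=0$.

Let $w\in\mathcal R_S$ be a sawtooth with slopes $\pm1$ and teeth so small that $\Omega(w)>0$. Since $\Omega(\sin2t)<0$, some $y=\sin2t+sw$ with $s>0$ has $\Omega(y)=0$. Changing the sign of $y$ if necessary, we have $\int y^3\le0$. Then $y\notin\Sigma$ and $P_\lambda(y)\le0$ for every $\lambda\in\Lambda$, and no nonzero multiplier is null. By Theorem 2.3, *$x_0$ is not a local solution when $a>4$.*

Both conclusions persist if arbitrary smooth terms of order at least four in $(x,\dot x)$ are added to the three integrands.

**Example 5.2** The exceptional set in Theorem 2.2 cannot be dropped. Take $L=0$ and the single constraint

$$\int_0^\pi(\dot x^2-x^2+\sigma x^4)\,dt\le0,\qquad\sigma=\pm1 .$$

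The leading variations do not depend on $\sigma$, and $K_S=\Sigma$ is the line spanned by $\sin t$. Yet $T_S=\{0\}$ for $\sigma=1$, and $T_S=K_S$ for $\sigma=-1$.

Likewise, Theorem 2.3 is not a sufficient condition for a local solution. If the same integral with $\sigma=-1$ is the cost of an unconstrained problem, then $x_0$ is a minimum in every nonsingular direction but not in the direction $\sin t$.

**Example 5.3** At broken arcs, (H2) cannot be omitted. Let $T=[-1,1]$, $x_0(t)=|t|-1$ and $L=0$. Let $\theta$ be a smooth function equal to one near $-1$ and to zero near $1$. Impose $I_1=I_2=0$, where

$$I_1(x)=1+\int_{-1}^1\theta(\dot x)\dot x\,dt,\qquad I_2(x)=1+\int_{-1}^1\big\{2\theta(\dot x)(x+1)\dot x+(\dot x^2-1)^4\big\}dt .$$

For $x=x_0+y$ near $x_0$, we have $I_1=y(0)$ and $I_2=y(0)^2+\int(\dot x^2-1)^4dt$. Thus (H1) and 2.4(c) hold, and $\mathcal R_S=\{y:y(0)=0\}$. However, $\Sigma=Y$, and $x_0$ is isolated in $S$, so it is not regular.

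**Example 5.4** Theorems 2.4 and 2.5(i) fail for polynomial programs in $\mathbb R^2$. The system $z_1=0$, $z_1^2+z_2^4=0$ satisfies 2.4(c) at the origin without being regular.

For Theorem 2.5(i), minimize $-z_2-z_1^2/2$ subject to

$$z_2\le0,\qquad-z_2-2z_1^2\le0,\qquad(z_2+z_1^2)^2\le0 .$$

The admissible set is the parabola $z_2=-z_1^2$, on which the cost equals $z_1^2/2$. The origin is a regular solution, and $(1,0)$ is a critical direction. In that direction the second derivative of the Lagrangian is $-1-4\lambda_2<0$ for every multiplier with $\lambda_0=1$.

## 6 Conclusions

For analytic isoperimetric problems at $C^1$ arcs, the leading variations do the work that first variations do under normality. They determine tangency and directional optimality outside a set of infinite codimension, and they decide regularity completely. The reason is that an integral can be varied independently on arbitrarily many disjoint intervals, which has no counterpart in finite dimensions. The same holds along analytic controls of analytic systems, once the endpoint terms are suitably rewritten.

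Two questions remain. Along singular directions later terms matter, as Example 5.2 shows, and we give no criterion there. In optimal control, it would be useful to know how far the analyticity of the reference control can be relaxed.
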